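\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\LARGE On $\rho$-Mixing in Heavy-Tailed VAR and VARMA Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
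\maketitle

\begin{abstract}
Stationary Gaussian ARMA processes are $\rho$-mixing. We show that with heavy tails this is the exception. A scalar causal linear process with absolutely summable coefficients and integrable i.i.d.\ shocks can have $\rho(n)<1$ at some lag in only two cases: its transfer function is a polynomial divided by $1-cz^d$, or $\E\exp(|\xi|^b)<\infty$ for some $b>0$. No regularity of the shock distribution is needed. We prove a vector version, and its converse for VARMA models whose i.i.d.\ shocks have distinct impact directions and a positive density with regular tails. In particular, almost every causal AR(2) model with Student noise has $\rho(n)=1$ for all $n$. A stable VAR(1) model with multivariate $t_\nu$ innovations is $\rho$-mixing if and only if $r^\nu\prod_i(r/|\lambda_i|)<1$, where the $\lambda_i$ are the nonzero eigenvalues of the transition matrix and $r$ is its spectral radius. We also find the exact exponential rate. Finally, a geometrically ergodic chain is $\rho$-mixing if and only if every square integrable function obeys the central limit theorem, so this theorem fails in standard autoregressions.
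\end{abstract}

\section{Introduction}

Limit theory for time series usually rests on a mixing condition. The $\rho$-mixing condition of \citet{KR} has two special advantages. It controls covariances with second moments alone, and it is unaffected when independent copies of a series are stacked. The second property makes it attractive in high dimensions, where the usual $\beta$-mixing bounds break down \citep{HW}. Following \citet{Beare} and \citet{RPS}, \citet{Yin} proposed to verify $\rho$-mixing through Pearson's $\phi^2$, and bounded this quantity uniformly in the dimension for Gaussian low rank VAR(1) and VARMA(1,1) models. This paper asks which of these models remain $\rho$-mixing when the innovations are not Gaussian.

For $\alpha$- and $\beta$-mixing in fixed dimension, the tails hardly matter. Some smoothness is needed \citep{Andrews}, but a density and a mild moment condition give geometric $\beta$-mixing for all stable ARMA coefficients \citep{PT,Mok}. For $\rho$-mixing we know only of special cases and sufficient conditions. The formula of \citet{BDK} for the maximal correlation of stable variables settles the scalar AR(1) model with symmetric stable noise. \citet{KO} bound the maximal correlation across Gaussian noise by a Poincar\'e constant. In continuous time, \citet{RW} obtain a spectral gap for L\'evy driven Ornstein--Uhlenbeck semigroups when the flow contracts the L\'evy measure. None of these decides whether an AR(2) model with Student noise is $\rho$-mixing.

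We prove three groups of results.
\begin{enumerate}
\item \emph{Independent shocks.} For a causal linear process with identically distributed shocks, and under mild summability and nondegeneracy assumptions, $\rho(n)<1$ forces the shocks to be sub-Weibull unless every impulse response is eventually geometric (Theorem \ref{thm:main}). For VARMA models with a regular density this is an exact classification (Theorem \ref{thm:class}). Independent Student shocks, which are common in structural VAR analysis \citep{LMS}, thus give $\rho(n)=1$ at all lags for generic coefficients.
\item \emph{Multivariate Student innovations.} Here the answer for VAR(1) is a sharp inequality between the eigenvalues and the degrees of freedom (Theorem \ref{thm:t}). Under bounds on the rank, the norm and the spectral radius, the same quantity decides uniform $\rho$-mixing of a triangular array (Corollary \ref{cor:array}).
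\item \emph{What is lost.} For a Markov chain with $\alpha(n)=O(n^{-2})$, $\rho$-mixing is equivalent to the central limit theorem for all square integrable functions. It is also equivalent to dimension-free $\alpha$-mixing of independent copies of the chain (Theorem \ref{thm:clt}).
\end{enumerate}
For example, let
\begin{equation}\label{eq:example}
X(t)=\tfrac12X(t-1)+\tfrac14X(t-2)+\xi(t),
\end{equation}
with i.i.d.\ Student noise having any finite number of degrees of freedom. Then $\rho(n)=1$ for all $n$, and $T^{-1/2}\sum_{t\le T}f\{X(t),X(t-1)\}$ is not tight for some centered square integrable $f$. Geometrically ergodic chains with such behaviour are known from special constructions \citep{Bradley83,Hagg,KM}. By our results they are typical among heavy-tailed autoregressions of order two.

The mechanism is that one very large shock leaves a trace from which its date and size can be read arbitrarily far in the future. For regularly varying shocks this is the single large jump principle of \citet{DR}. To treat arbitrary laws we use weights with concave logarithm adapted to the law, a device inspired by \citet{FK}.

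The rest of this section fixes definitions and notation. Section 2 contains the results and their proofs. Auxiliary lemmas are in the appendix.

\begin{definition}\citep{Bradley07}.
For a strictly stationary series $X=\{X(t)\}_{t\in\Z}$ and $n\ge1$,
\[
\rho(X,n)=\sup_{f,g}|\mathrm{Corr}(f,g)|,\qquad \alpha(X,n)=\sup_{F,F'}|\Pp(F\cap F')-\Pp(F)\Pp(F')|.
\]
Here $f\in L^2$ and $F$ are measurable with respect to the past $\{X(t)\}_{t\le0}$, and $g\in L^2$ and $F'$ with respect to the future $\{X(t)\}_{t\ge n}$. The series is $\rho$-mixing if $\rho(X,n)\to0$. We omit $X$ when it is clear.
\end{definition}

\begin{definition}\citep{WLT}.
A random variable $\xi$ is \emph{sub-Weibull} if $\E\exp(|\xi|^b)<\infty$ for some $b>0$. Equivalently, $\E\exp(\lambda|\xi|^b)<\infty$ for some $\lambda,b>0$.
\end{definition}

Student, non-Gaussian stable and lognormal laws are not sub-Weibull.

\begin{definition}
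A sequence of vectors $\{\psi(j)\}_{j\ge0}$ is \emph{eventually geometric} if there are an integer $d\ge1$ and $c\in\R$ such that $\psi(j+d)=c\,\psi(j)$ for all large $j$. Equivalently, $(1-cz^d)\sum_j\psi(j)z^j$ is a polynomial.
\end{definition}

\subsection{Linear Process and Triangular Array Setting}

We study causal linear processes
\begin{equation}\label{eq:lin}
X(t)=\sum_{j\ge0}\Psi_j\,\xi(t-j),\qquad \Psi_j\in\R^{p\times m},
\end{equation}
where the vectors $\xi(t)$ are i.i.d. Their coordinates $\xi_i(t)$ are the \emph{shocks}. The $i$th column of $\Psi_j$ is $\psi_i(j)$, with $\psi_i(j)=0$ for $j<0$, and the sequence $\psi_i$ is the $i$th \emph{impulse response}. We call \eqref{eq:lin} a \emph{VARMA model} if $\Psi_j=CA^jB$ for a square matrix $A$ of spectral radius less than one. Every causal ARMA or VARMA equation has a solution of this form.

In a triangular array the dimension $p_T$ and the model depend on the sample size $T$. The array is \emph{uniformly $\rho$-mixing} if $\rho(X_T,n)\le M\delta^n$ for all $n$ and $T$, with $M<\infty$ and $\delta<1$ free of $T$.

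\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or operator and the $L^2$ norm of a random variable. The spectral radius of $A$ is $r(A)$, and $A$ is \emph{stable} if $r(A)<1$. The centered functions in $L^2(\pi)$ form $L^2_0(\pi)$. The letter $M$ is a positive constant that may change from line to line. It may depend on the model, but not on the lag unless the lag has been fixed. We write $f\asymp g$ if $g/M\le f\le Mg$. Bounds and upper limits involving densities are understood up to Lebesgue null sets. Finally, $t_j=1/\{(j+1)(j+2)\}$, so that $\sum_{j\ge0}t_j=1$.

\section{VAR and VARMA Models}

We begin with the tool that gives our positive results. Let $Z(t)=AZ(t-1)+\epsilon(t)$ be stationary, with $A$ stable and $\epsilon(t)$ i.i.d. Write
\[
Z(n)=U_n+W_n,\qquad U_n=A^nZ(0),\qquad W_n=\sum_{j=0}^{n-1}A^j\epsilon(n-j).
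\]
When they exist, the densities of $Z(n)$, $U_n$ and $W_n$ are denoted by $\pi$, $u_n$ and $q_n$. Finiteness of Pearson's $\phi^2$ means that the transition operator is Hilbert--Schmidt. The next lemma needs this only on bounded sets, together with a condition at infinity.

\begin{lemma}\label{lem:suff}
Suppose $\E|\epsilon(0)|^\gamma<\infty$ for some $\gamma\in(0,1]$. Suppose that, for a given $n$, the density $q_n$ exists and is bounded, and that $\pi$ is bounded away from zero on bounded sets. Put
\[
e_n=\sup_{R>0}\ \limsup_{|y|\to\infty}\ \frac{\E\big[q_n(y-U_n)\one\{|y-U_n|\le R\}\big]}{\pi(y)}.
\]
Then $\lim_{l\to\infty}\rho(Z,l)^{1/l}\le\max\{r(A)^\gamma,\ e_n^{1/(2n)}\}$.
\end{lemma}

\begin{proof}
Let $P$ be the transition operator, so that $P^ng(x)=\int g(y)q_n(y-A^nx)\,dy$. Split $P^n=K_1+K_2+K_3$ by restricting the integral to
\[
\{|y-A^nx|>R\},\qquad\{|y-A^nx|\le R,\ |y|>R'\},\qquad\{|y-A^nx|\le R,\ |y|\le R'\}.
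\]
By the Cauchy--Schwarz inequality, $\|K_1\|^2\le\Pp(|W_n|>R)$ on $L^2(\pi)$, and $\|K_2\|^2$ is at most the supremum over $|y|>R'$ of the ratio that defines $e_n$. The kernel of $K_3$ with respect to $\pi\otimes\pi$ is bounded, so $K_3$ is compact. Let $R'\to\infty$ and then $R\to\infty$. The essential norm of $P^n$ is at most $e_n^{1/2}$, so the essential spectral radius of $P$ is at most $e_n^{1/(2n)}$.

By Proposition \ref{prop:facts}, the limit in the statement is the spectral radius $s$ of $P$ on $L^2_0(\pi)$. If $s$ exceeded the stated bound, the resolvent of $P$ on this space would have a pole of modulus $s$. However, for centered bounded Lipschitz functions $f$ and $g$,
\[
|\langle f,P^lg\rangle|=\big|\cov\{f(Z(0)),\,g(U_l+W_l)-g(W_l)\}\big|\le M_{f,g}\,\E|U_l|^\gamma\le M'_{f,g}\|A^l\|^\gamma .
\]
Hence $\langle f,(z-P)^{-1}g\rangle$ extends analytically to $|z|>r(A)^\gamma$. Such functions are dense in $L_0^2(\pi)$, so there is no such pole.
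\end{proof}

\subsection{Main theorems}

\begin{theorem}\label{thm:main}
Let $X$ be the linear process \eqref{eq:lin}, and assume
\begin{itemize}
\item {\bf Assumption (A1)} the shocks $\xi_i(t)$, $i\in[m]$, $t\in\Z$, are independent;
\item {\bf Assumption (A2)} $\E|\xi(0)|^\gamma<\infty$ and $\sum_j\|\Psi_j\|^\gamma<\infty$ for some $\gamma\in(0,1]$;
\item {\bf Assumption (A3)} the columns of $\Psi_0$ are nonzero and no two are proportional;
\item {\bf Assumption (A4)} either all shocks have the same law and some impulse response is not eventually geometric, or no impulse response is eventually geometric.
\end{itemize}
If some shock is not sub-Weibull, then $\rho(X,n)=1$ for every $n\ge1$.
\end{theorem}

\begin{remark}
The theorem assumes no density, no regularity of the tails and no invertibility of the filter. For a scalar process that is not identically zero, (A3) holds after a shift of time.
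\end{remark}

The proof rests on the following lemma. Let $\{\zeta_a\}$ be a countable family of independent real variables with finitely many distinct laws. Suppose that all have a finite moment of order $\gamma\in(0,1]$ and that at least one is not sub-Weibull. For each $\theta\in(0,1/2]$, Lemma \ref{lem:weights} provides weights $G_k$. Put
\[
h_k(x)=\{G_k(|x|)-1\}^{1/2}.
\]
Then $\max_a\|h_k(\zeta_a)\|=1$ and $h_k\to0$ uniformly on bounded sets. In particular $\E h_k(\zeta_a)\to0$. Consider linear forms $Y_l=\sum_av_a(l)\zeta_a$, $l\ge1$, with $\sum_a|v_a(l)|^\gamma<\infty$ for each $l$. We call the sequence $v_a$ the \emph{trace} of $\zeta_a$.

\begin{lemma}\label{lem:trace}
Let $\cC$ be a finite set of indices with a common trace $v\ne0$, and suppose that no other trace is a nonzero multiple of $v$. For every $\eps\in(0,1)$ and all sufficiently small $\theta$, there are $\sigma(Y_1,Y_2,\dots)$-measurable variables $f_k$ such that
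\[
\limsup_{k\to\infty}\Big\|f_k-\sum_{a\in\cC}h_k(\zeta_a)\Big\|^2\le\eps .
\]
\end{lemma}

\begin{proof}
After reordering and rescaling the forms, $v(1)=1$. Choose a finite set $J\supset\cC$ with
\begin{equation}\label{eq:J}
\sum_{a\notin J}|2v_a(1)|^\gamma\le\eps .
\end{equation}
Keep only the first $N$ forms, and regard $Y$, $v$ and $v_a$ as vectors in $\R^N$. For $N$ large, each $v_a$ with $a\in J\setminus\cC$ is either zero or not a multiple of $v$. Choose $\delta>0$ such that the nonzero ones lie outside the closed cone $\cK=\{y:|y-y_1v|\le\delta|y_1|\}$. Define
\[
f_k=h_k(Y_1)\one\{Y\in\cK\}.
\]

\emph{Upper bound.} The vector $Y$ is the sum of $|J|+1$ independent pieces, namely $V_a=v_a\zeta_a$ for $a\in J$ and $V_*=\sum_{a\notin J}v_a\zeta_a$. Say that a piece $V$ \emph{dominates} if $V\neq0$ and $|Y-V|\le\eta|V|$. We fix $\eta\in(0,1)$ so small that:
\begin{itemize}
\item if $V_a$ dominates and $a\in J\setminus\cC$, then $Y\notin\cK$;
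\item if $V_a$ dominates and $a\in\cC$, then $|Y_1-\zeta_a|\le|\zeta_a|$;
\item if $V_*$ dominates and $Y\in\cK$, then $|Y_1|\le2|V_*(1)|$.
\end{itemize}
The last is possible because in that case $|Y-V_*|\le\eta(1-\eta)^{-1}(|v|+\delta)|Y_1|$. If no piece dominates, the two largest pieces satisfy $|Y_1|\le K_0\min(|V|,|V'|)$, where $K_0=(|J|+1)^2/\eta$. None of these choices involves $\theta$. We now require
\[
\Big(\sum_a|K_0v_a|^\gamma\Big)^\theta\le\frac43 .
\]
For $a\in\cC$ let $D_{k,a}=\min\{G_k(|Y_1-\zeta_a|),\ e\,G_k(|Y_1-\zeta_a|)^{1/2}\}\ge1$. The cases above and Lemma \ref{lem:weights}(b) give
\begin{equation}\label{eq:cases}
f_k^2\le\sum_{a\in\cC}\{G_k(|\zeta_a|)D_{k,a}-1\}+h_k(2V_*(1))^2+\sum_{V,V'}h_k\big(K_0\min(|V|,|V'|)\big)^2,
\end{equation}
where the last sum is over pairs of distinct pieces.

The variable $D_{k,a}$ is independent of $\zeta_a$, tends to one almost surely, and is bounded in $L^{3/2}$ by Lemma \ref{lem:weights}(c). So the $a$th term of the first sum has mean $\E h_k(\zeta_a)^2+o(1)$. The middle term has mean at most $\eps$, by \eqref{eq:J} and Lemma \ref{lem:weights}(c). For the last sum, independence gives
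\[
\E\, G_k\big(K_0\min(|V|,|V'|)\big)^{3/2}\le\E\, G_k(K_0|V|)^{3/4}\ \E\, G_k(K_0|V'|)^{3/4},
\]
which is bounded in $k$. Its terms are therefore uniformly integrable, and they tend to zero almost surely. Thus
\begin{equation}\label{eq:upper}
\E f_k^2\le\sum_{a\in\cC}\E h_k(\zeta_a)^2+\eps+o(1).
\end{equation}

\emph{Lower bound.} Fix $a\in\cC$ and $R>0$. If $R'$ is large, then $Y\in\cK$ on the event $\{|Y-V_a|\le R,\ |\zeta_a|\ge R'\}$. On this event $G_k(|\zeta_a|)\le G_k(|Y_1|)G_k(R)$, and so
\[
h_k(\zeta_a)\le G_k(R)^{1/2}f_k+h_k(R).
\]
Multiply by $h_k(\zeta_a)$ and integrate over the event. Since $Y-V_a$ is independent of $\zeta_a$ and $h_k\to0$ uniformly on bounded sets,
\[
\E f_kh_k(\zeta_a)\ge\Pp(|Y-V_a|\le R)\,\E h_k(\zeta_a)^2-o(1).
\]
As $R$ is arbitrary, $\E f_kh_k(\zeta_a)\ge\E h_k(\zeta_a)^2-o(1)$. Also $\E h_k(\zeta_a)h_k(\zeta_{a'})\to0$ for $a\ne a'$, by independence. Expanding the square and using \eqref{eq:upper} proves the lemma.
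\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $n$. Let $I\ne\emptyset$ be the set of $i$ for which $\psi_i$ is not eventually geometric. For $j\in\Z$ put $\tau_i(j)=(\psi_i(j),\psi_i(j+1),\dots)$. The trace of $\xi_i(t)$ in the future $\{X(u)\}_{u\ge n}$ is $\tau_i(n-t)$.

For $i\in I$, the sequences $\tau_i(j)$, $j\in\Z$, are nonzero and no two are proportional. Suppose that
\begin{equation}\label{eq:prop}
\tau_l(j')=s\,\tau_i(j)\quad\text{for some }i\in I,\ l\in[m],\ j,j'\in\Z\text{ and }s\ne0 .
\end{equation}
Then $l\in I$, and the relation persists when $j$ and $j'$ are increased by the same amount. Two such relations for the same pair $(i,l)$ can thus be shifted to a common $j'$. It follows that $s$ and $j'-j$ depend only on $(i,l)$. The existence of a relation \eqref{eq:prop} is an equivalence relation on $I$. Choose a representative $i$ of each class, and for every other member $l$ replace $(\psi_l,\xi_l)$ by $(\psi_l/s,\,s\xi_l)$. This leaves $X$ unchanged and makes $s=1$ in every relation \eqref{eq:prop}. Call the rescaled shocks $\zeta_l(t)$, and let $h_k$ be built from them.

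By (A4), a shock with index outside $I$, if there is one, has the same law as the shock of a representative. Hence for each $k$,
\begin{equation}\label{eq:max}
\max_{i\in I}\|h_k(\zeta_i(0))\|=1 .
\end{equation}
For $i\in I$, let $\cC_i$ be the set of shocks whose trace in the future is a nonzero multiple of $\tau_i(j)$. All these traces equal $\tau_i(j)$, and $\cC_i$ has at most $m$ elements, one of which is $\zeta_i(n-j)$. There are only finitely many offsets $j'-j$. So we may fix $j$ so large that every shock in every $\cC_i$ occurs at a time $t\le0$.

In the past $\{X(u)\}_{u\le0}$, the trace of $\zeta_l(t)$ with $t\le0$ vanishes before time $t$ and equals $\psi_l(0)$ at time $t$. By (A3) it is nonzero, and no other trace is a nonzero multiple of it.

Put $H_{k,i}=\sum_{a\in\cC_i}h_k(\zeta_a)$ and fix $\eps\in(0,1)$. Apply Lemma \ref{lem:trace} to the future with each set $\cC_i$, and to the past with each single element of each $\cC_i$. These are finitely many applications, so one small $\theta$ serves for all. We get functions $f_{k,i}$ of the future and $g_{k,i}$ of the past with
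\[
\|f_{k,i}-H_{k,i}\|\le\sqrt\eps+o(1),\qquad\|g_{k,i}-H_{k,i}\|\le m\sqrt\eps+o(1).
\]
For each $k$, take an index $i$ that attains the maximum in \eqref{eq:max}. Then $\|H_{k,i}\|\ge1$ and $\E H_{k,i}\to0$, so $\var H_{k,i}\ge1-o(1)$. Since
\[
1-\mathrm{Corr}(f,g)\le\frac{\|f-g\|^2}{2(\var f\,\var g)^{1/2}},
\]
letting $k\to\infty$ and then $\eps\to0$ gives $\rho(X,n)=1$.
\end{proof}

The next theorem shows that both exceptions in Theorem \ref{thm:main} are real, so that neither the tail condition nor the algebraic condition can be improved.

\begin{theorem}\label{thm:class}
Let $X$ be a VARMA model satisfying (A1), (A3) and
\begin{itemize}
\item {\bf Assumption (B)} all shocks have the same density $q(x)\asymp e^{-V(|x|)}$ on $\R$. Here $V:[0,\infty)\to[0,\infty)$ is nondecreasing and regularly varying at infinity with index $b\ge0$, and $V(x)-(1+\gamma)\log x$ is eventually nondecreasing for some $\gamma\in(0,1]$.
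\end{itemize}
If $b>0$, or if every impulse response is eventually geometric, then $\rho(X,n)\to0$ geometrically. Otherwise $\rho(X,n)=1$ for every $n\ge1$.
\end{theorem}

\begin{remark}
Gaussian, Laplace and logistic densities, and densities proportional to $\exp(-|x|^b)$, satisfy (B) with $b>0$. Student and non-Gaussian symmetric stable densities satisfy it with $b=0$. The positive half of the theorem needs some regularity assumption, since the example of \citet{Andrews} has bounded shocks.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:class}]
By (B) the shocks have a finite moment of order $\gamma/2$, so (A2) holds. If $b=0$, then $V(x)=x^{o(1)}$ and the shocks are not sub-Weibull. The last assertion is therefore Theorem \ref{thm:main}.

\emph{The case $b>0$.} Write $X(t)=CZ(t)$ with $Z(t)=AZ(t-1)+B\xi(t)$. We restrict the state space to the span of the columns of all $A^jB$. If its dimension is $N$, then $N$ of the columns of $B,\dots,A^{N-1}B$ form a basis. For $n\ge N$, both $W_n$ and $Z(n)$ are the sum of the corresponding $N$ terms and an independent remainder. Hence $q_n$ is bounded and
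\[
\pi(y)\ge M^{-1}\exp\{-NV(M|y|+M)\}.
\]
Since $\int e^{-V(|x|)/2}dx<\infty$, each shock satisfies $\Pp(|\xi_i(t)|>x)\le Me^{-V(x)/2}$. Choose $w>1$ with $\|A^j\|\le Mw^{-2j}$. A union bound gives
\[
\Pp(|Z(0)|>x)\le M\sum_{j\ge0}\exp\{-V(w^jx/M)/2\}.
\]
By Potter's bounds \citep[Theorem 1.5.6]{BGT}, $V(w^jx/M)\ge w^{jb/2}V(x)/M'$ for all $j$ and all large $x$. So $\Pp(|Z(0)|>x)\le Me^{-V(x)/M}$. We may assume $A^n\neq0$ for all $n$, since otherwise $X$ is a finite moving average. For $|y|>2R$, the numerator in the definition of $e_n$ is at most
\[
M\,\Pp(|U_n|>|y|/2)\le M\exp\Big\{-\frac1MV\Big(\frac{|y|}{2\|A^n\|}\Big)\Big\}.
\]
As $|y|\to\infty$, the ratio $V(|y|/(2\|A^n\|))/V(M|y|+M)$ tends to $(2M\|A^n\|)^{-b}$, which is large when $n$ is. Thus $e_n=0$ for large $n$, and Lemma \ref{lem:suff} applies.

\emph{The scalar AR(1) model.} Let $Z(t)=cZ(t-1)+\xi_1(t)$ with $0<|c|<1$. Then $q_n$ is bounded and $\pi(y)\ge M^{-1}e^{-V(|y|+M)}$. Take $n$ so large that $\lambda_j=t_j|c|^{-n-j}/2\ge1$ for all $j\ge0$. By Lemma \ref{lem:sum} and (B), for large $|z|$,
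\[
u_n(z)\le M\sum_j|c|^{-n-j}e^{-V(2\lambda_j|z|)}\le M\sum_j|c|^{-n-j}\lambda_j^{-1-\gamma}e^{-V(2|z|)}\le M|c|^{\gamma n}e^{-V(2|z|)} .
\]
The numerator in $e_n$ is at most $\sup_{|z-y|\le R}u_n(z)$. Hence $e_n\le M|c|^{\gamma n}$, and $Z$ is geometrically $\rho$-mixing by Lemma \ref{lem:suff}.

\emph{Eventually geometric responses.} Now $\sum_j\psi_i(j)z^j=\Theta_i(z)/(1-c_iz^{d_i})$, with $\Theta_i$ a vector polynomial and $|c_i|<1$. So $X$ is a finite moving average of the series $Y_i(t)=c_iY_i(t-d_i)+\xi_i(t)$, $i\in[m]$. These split into finitely many independent scalar AR(1) chains. The previous step and Proposition \ref{prop:facts}(b) finish the proof.
\end{proof}

\begin{corollary}\label{cor:arma}
Consider a scalar causal ARMA model with transfer function $\vartheta(z)/\varphi(z)$, where $\vartheta$ and $\varphi$ are coprime polynomials with $\vartheta(0)=\varphi(0)=1$. Assume (B) with $b=0$. The model is $\rho$-mixing if and only if $\varphi(z)$ divides $1-cz^d$ for some $d\ge1$ and $c\in\R$. When $\varphi$ has degree two, this means that its roots are distinct and their ratio is a root of unity.
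\end{corollary}

\begin{proof}
The function $(1-cz^d)\vartheta(z)/\varphi(z)$ is a polynomial exactly when $\varphi$ divides $1-cz^d$. The roots of $1-cz^d$ are simple and have equal $d$th powers. Conversely, if the two roots of a real quadratic have equal $d$th powers, this common power is real.
\end{proof}

The exceptional AR(2) coefficients lie on countably many curves. Model \eqref{eq:example} is not exceptional, because its roots have different moduli.

\subsection{High Dimensional Time Series Models}

We now return to the two models considered by \citet{Yin}.

\subsubsection{VAR(1)}

Let
\begin{equation}\label{eq:var}
X(t)=AX(t-1)+\xi(t),\qquad A\in\R^{p\times p}\text{ stable}.
\end{equation}
With independent heavy-tailed shocks, the dividing line is between rank one and rank two.

\begin{corollary}\label{cor:var}
Assume (A1) and (B) with $b=0$. Model \eqref{eq:var} is $\rho$-mixing if and only if, for some $d\ge1$, every nonzero column of $A^p$ is an eigenvector of $A^d$. This always holds if $A$ has rank at most one. For invertible $A$ it holds if and only if some positive power of $A$ is diagonal. For $2\le k\le p$ it fails for almost every pair $Q_1,Q_2\in\R^{p\times k}$ such that $A=Q_1Q_2^\intercal$ is stable.
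\end{corollary}

\begin{proof}
The matrix $A$ is invertible on the range of $A^p$. So $A^{j+d}x=cA^jx$ for all large $j$ if and only if this holds for $j=p$. The criterion follows from Theorem \ref{thm:class}, by taking a common multiple of the periods of the columns. The next two claims follow at once. For fixed $d$, linear dependence of the first columns of $A^p$ and $A^{p+d}$ is a polynomial condition on $(Q_1,Q_2)$. It fails when $A$ has upper left block $\left(\begin{smallmatrix}1/2&0\\1&1/4\end{smallmatrix}\right)$ and zeros elsewhere, so it defines a null set.
\end{proof}

The coordinates of a multivariate Student vector are dependent, and its large values point in all directions. The criterion then takes a different form.

\begin{theorem}\label{thm:t}
In model \eqref{eq:var}, assume
\begin{itemize}
\item {\bf Assumption (C)} $\xi(t)$ has a density $q(x)\asymp(1+|x|)^{-p-\nu}$ on $\R^p$, for some $\nu>0$.
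\end{itemize}
Let $\lambda_1,\dots,\lambda_k$, $k\ge1$, be the nonzero eigenvalues of $A$ with algebraic multiplicity, let $r=r(A)$, and put
\[
\kappa(A)=r^\nu\prod_{i=1}^k\frac r{|\lambda_i|}.
\]
If $\kappa(A)\ge1$, then $\rho(X,n)=1$ for every $n\ge1$. If $\kappa(A)<1$, then
\[
\lim_{n\to\infty}\rho(X,n)^{1/n}=\max\big\{r,\sqrt{\kappa(A)}\big\}<1 .
\]
\end{theorem}

\begin{remark}
If $k=0$, then $X$ is a finite moving average. For $A=\mathrm{diag}(0.9,0.3)$ with bivariate $t_\nu$ innovations, each coordinate is $\rho$-mixing for every $\nu$. The pair is $\rho$-mixing if and only if $\nu>\log3/\log(10/9)\approx10.4$. In general the condition reads $\sum_i\log(r/|\lambda_i|)<\nu\log(1/r)$. So for fixed $\nu$ and $r$, a $\rho$-mixing model has a bounded number of nonzero eigenvalues of modulus at most $r/2$, whatever its dimension. The sufficiency of $\kappa(A)<1$ is a discrete time relative of the result of \citet{RW}.
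\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:t}]
\emph{Step 0: reduction to invertible $A$.} Let $l=\mathrm{rank}(A)+1$, and let the columns of $Q\in\R^{p\times k}$ be a basis of the row space of $A^l$. Then $Q^\intercal A=\widetilde AQ^\intercal$, where $\widetilde A$ has eigenvalues $\lambda_1,\dots,\lambda_k$. So $Z(t)=Q^\intercal X(t)$ is a VAR(1) model with matrix $\widetilde A$. Integrating out $p-k$ coordinates shows that its innovations satisfy (C) in dimension $k$. Moreover, $X(n+l)$ is a linear function of $Z(n)$ plus later innovations, and $Z(n)$ is a linear function of $Z(0)$ plus later innovations. Hence
\begin{equation}\label{eq:reduce}
\rho(X,n+l)\le\rho(Z,n)\le\rho(X,n).
\end{equation}
We may therefore assume that $A$ is invertible. Put $s=p+\nu$, so that $\kappa=\kappa(A)=r^s/|\det A|$.

The densities $\pi$ and $q_n$ are mixtures of translates of $q$. So they are bounded by $\sup q$, we have $\pi\ge q/M$, and
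\begin{equation}\label{eq:harnack}
\pi(y+z)\le M_R\,\pi(y),\qquad q_n(y+z)\le M_R\,q_n(y)\qquad(|z|\le R),
\end{equation}
with $M_R$ free of $n$.

\emph{Step 1: a test on balls.} Choose $R$ with $\Pp(|W_n|\le R)\ge1/2$ for all $n$. Let $F=\{|U_n-y|\le1\}$ and $F'=\{|X(n)-y|\le R+1\}$. Then $\Pp(F\cap F')\ge\Pp(F)/2$. There is $R_0$, free of $n$, such that $\Pp(F')\le1/4$ for $|y|\ge R_0$. For such $y$,
\[
\Pp(F)/4\le\cov(\one_F,\one_{F'})\le\rho(n)\{\Pp(F)\Pp(F')\}^{1/2}.
\]
With \eqref{eq:harnack} this gives
\begin{equation}\label{eq:test}
\Pp(|U_n-y|\le1)\le M\rho(n)^2\pi(y)\qquad(|y|\ge R_0,\ n\ge1).
\end{equation}

\emph{Step 2: $\rho$-mixing implies $\pi\le Mq$.} By \eqref{eq:harnack} and \eqref{eq:test},
\[
\pi(y)=\E q_n(y-U_n)\le M\int q_n(y-z)\,\Pp(|U_n-z|\le1)\,dz\le Mq_n(y)+M\rho(n)^2(q_n*\pi)(y).
\]
Fix $n$ such that the last coefficient is at most $1/2$. Since $\pi$ is bounded, iteration gives $\pi\le M\sum_{j\ge1}2^{-j}q_n^{*j}$. Now $q_n^{*j}$ is the density of a sum of $nj$ independent vectors, each with density at most $M(1+|x|)^{-s}$. Lemma \ref{lem:sum} with equal weights gives $q_n^{*j}(y)\le M(nj)^{1+s}(1+|y|)^{-s}$. Summing over $j$ yields $\pi\le Mq$, which holds at every point by \eqref{eq:harnack}.

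\emph{Step 3: the lower bound.} Suppose that $X$ is $\rho$-mixing. We have
\[
u_n(z)=|\det A|^{-n}\pi(A^{-n}z)\ge M^{-1}|\det A|^{-n}(1+|A^{-n}z|)^{-s}.
\]
Take $y=A^nx$ with $|y|=\|A^n\|\,|x|$, and let $|x|\to\infty$ in \eqref{eq:test} with $n$ fixed. Using Step 2, we obtain
\begin{equation}\label{eq:lower}
\rho(n)^2\ge M^{-1}\|A^n\|^s|\det A|^{-n}\ge M^{-1}\kappa^n,
\end{equation}
with $M$ free of $n$. So $\kappa<1$. Consequently, if $\kappa\ge1$ the chain is not $\rho$-mixing, and Proposition \ref{prop:facts}(a) gives $\rho(n)=1$ for all $n$.

\emph{Step 4: the upper bound.} Let $\kappa<1$. Lemma \ref{lem:sum}, applied to $U_n=\sum_{j\ge0}A^{n+j}\xi(-j)$, gives for $n\ge0$
\begin{equation}\label{eq:sigma}
u_n(y)\le M\sigma_n|y|^{-s},\qquad\sigma_n=\sum_{j\ge0}t_j^{-s}\,\frac{\|A^{n+j}\|^s}{|\det A|^{n+j}} .
\end{equation}
By Gelfand's formula, $\sigma_n<\infty$ and $\sigma_n^{1/n}\to\kappa$. Since $\pi\ge q/M$, we get $e_n\le M\sigma_n$. Apply Lemma \ref{lem:suff} with $\gamma=\min(1,\nu/2)$ and let $n\to\infty$. As $r^{\nu/2}\le\sqrt\kappa$, the rate is at most $\max(r,\sqrt\kappa)$.

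The rate is at least $\sqrt\kappa$ by \eqref{eq:lower}. If $\nu\le2$, then $r\le\sqrt\kappa$ and we are done. If $\nu>2$, linear functions are square integrable. A left eigenvector of $A$ then gives an eigenvalue of modulus $r$ of the transition operator on $L^2_0(\pi)$, so the rate is at least $r$.
\end{proof}

\begin{corollary}\label{cor:array}
Consider a triangular array of models \eqref{eq:var} with matrices $A_T$ and centered multivariate $t_\nu$ innovations with scale matrices $\Sigma_T\succ0$, where $\nu>0$ is fixed. Assume that, for constants $k$, $L$ and $r_0>0$,
\[
\mathrm{rank}(A_T)\le k,\qquad\|\Sigma_T^{-1/2}A_T\Sigma_T^{1/2}\|\le L,\qquad r(A_T)\ge r_0 .
\]
The array is uniformly $\rho$-mixing if and only if $\sup_T\kappa(A_T)<1$.
\end{corollary}

For $\nu>2$, the first two assumptions follow from the rank and covariance assumptions that \citet{Yin} makes in the Gaussian case.

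\begin{proof}
If $\rho(X_T,n)\le M\delta^n$ with $\delta<1$, then $\kappa(A_T)\le\delta^2$ by Theorem \ref{thm:t}.

Conversely, let $\kappa(A_T)\le\kappa_0<1$. All constants below are free of $T$. In Step 0 choose $Q$ with $Q^\intercal\Sigma_TQ=I$. Then $Z$ has dimension at most $k$ and its innovation density $q$ is the standard $t_\nu$ density. Also $\widetilde A=Q^\intercal A_T\Sigma_TQ$ has norm at most $L$. In a Schur basis, write $\widetilde A$ as a diagonal matrix plus a strictly triangular one. Products with $k$ strictly triangular factors vanish, and $r\ge r_0$, so $\|\widetilde A^j\|\le M(1+j)^kr^j$. Hence $\sigma_0\le M$ in \eqref{eq:sigma}. Since $u_0=\pi\le\sup q$, this gives $\pi\le Mq$.

In particular $\Pp(|Z(0)|\le R)\ge1/2$ for some $R$ free of $T$. The joint density of $(Z(0),Z(1))$ satisfies
\[
\pi(x)q(y-\widetilde Ax)\ge M^{-1}\one\{|x|\le R\}\,\pi(x)\pi(y).
\]
So the time-reversed kernel $P^*$ satisfies Doeblin's condition with a constant $c>0$ free of $T$. If $\Pi$ denotes integration against $\pi$, then $P^{*n}-\Pi$ has norm at most $2(1-c)^n$ on $L^\infty(\pi)$ and at most $2$ on $L^1(\pi)$. The Riesz--Thorin theorem gives $\rho(Z,n)\le2(1-c)^{n/2}$. Now use \eqref{eq:reduce}, where $l\le k+1$.
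\end{proof}

\subsubsection{VARMA(1,1)}

The VARMA(1,1) model of \citet{Yin} comes from the factor model
\begin{equation}\label{eq:factor}
X_T(t)=\Lambda_TF(t)+\xi_T(t),\qquad F(t)=HF(t-1)+\eta(t),
\end{equation}
with $\Lambda_T\in\R^{p_T\times k}$ and a fixed stable $k\times k$ matrix $H$.

\begin{corollary}
In \eqref{eq:factor}, let the coordinates of all $\xi_T(t)$ and $\eta(t)$ be independent, with one density that is free of $T$ and satisfies (B). Suppose that $H$ is invertible, that $\Lambda_T$ has full column rank, and that each column of $\Lambda_T$ has at least two nonzero entries. If $b>0$, or if some positive power of $H$ is diagonal, then the array is uniformly $\rho$-mixing. Otherwise $\rho(X_T,n)=1$ for all $n$ and $T$.
\end{corollary}

\begin{proof}
Proposition \ref{prop:facts}(b) gives $\rho(X_T,n)\le\rho(F,n)$. In the first case, $F$ is geometrically $\rho$-mixing by Theorem \ref{thm:class}. For the second case, $X_T$ is a VARMA model with $\Psi_0=(I,\Lambda_T)$ and $\Psi_j=(0,\Lambda_TH^j)$ for $j\ge1$, and (A3) holds. Since $\Lambda_T$ is injective and $H$ is invertible, all its impulse responses are eventually geometric only if a positive power of $H$ is diagonal. Apply Theorem \ref{thm:class}.
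\end{proof}

\subsection{Consequences of the Failure of $\rho$-Mixing}

The equality $\rho(n)=1$ is caused by rare events, so one might hope that it is harmless. The last theorem shows otherwise. Central limit theorems that hold for all square integrable functions are studied by \citet{CL}. The passage from correlations to events through independent copies is in the spirit of \citet{Wits}.

\begin{theorem}\label{thm:clt}
Let $X$ be a stationary Markov chain with marginal law $\pi$ and $\alpha(X,n)=O(n^{-2})$. Put $S_T(f)=\sum_{t\in[T]}f(X(t))$, and let $X^{\otimes p}$ consist of $p$ independent copies of $X$. The following are equivalent:
\begin{itemize}
\item[(i)] $X$ is $\rho$-mixing;
\item[(ii)] $S_T(f)/\sqrt T$ has a possibly degenerate normal limit for every $f\in L^2_0(\pi)$;
\item[(iii)] $S_T(f)/\sqrt T$ is tight for every $f\in L^2_0(\pi)$;
\item[(iv)] $\sup_p\alpha(X^{\otimes p},n)\to0$ as $n\to\infty$.
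\end{itemize}
If they fail, then $\lim_{p\to\infty}\alpha(X^{\otimes p},n)=1/4$ for every $n$.
\end{theorem}

\begin{proof}
Under (i), $I-P$ is invertible on $L^2_0(\pi)$. The central limit theorem holds for every $f\in(I-P)L^2(\pi)$ of an ergodic chain \citep{GL}, so (ii) and (iii) follow. Statement (iv) follows from $\alpha\le\rho/4$ and Proposition \ref{prop:facts}(b). From now on suppose that (i) fails, so that $\rho(n)=1$ for all $n$.

\emph{Nearly equal events.} Fix $n$ and $0<\eps\le1/(8n^2)$. There are functions $f$ of $X(0)$ and $g$ of $X(n)$ with unit variance and with $\|f-g\|$ arbitrarily small. Subtract a median of $f$ from both, and change both signs if necessary, so that $\E f_+^2\ge1/2$ and $\Pp(f>0)\le1/2$. By the Cauchy--Schwarz inequality we may arrange that $\E|f_+^2-g_+^2|\le\eps\,\E f_+^2$. Integrating over level sets, we find events $F_0=\{X(0)\in B_0\}$ and $F_n=\{X(n)\in B_n\}$ with
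\begin{equation}\label{eq:events}
w=\Pp(F_0)\in(0,1/2],\qquad\Pp(F_0\triangle F_n)\le\eps w .
\end{equation}
Then $\alpha(n)\ge(1-\eps)w-(1+\eps)w^2\ge w/4$.

\emph{Failure of (iv).} Take $p=\lfloor(\log2)/w\rfloor$ copies. The event that $F_0$ occurs in some copy has probability $1-(1-w)^p$, which tends to $1/2$ as $n\to\infty$. It differs from the corresponding event for $F_n$ with probability at most $\eps$. The coefficient $\alpha(X^{\otimes p},n)$ is at most $1/4$, nondecreasing in $p$ and nonincreasing in $n$. The last assertion of the theorem follows.

\emph{Failure of (iii).} For $0<j<n$ let $F_j=\{\Pp(F_n\mid X(j))>1/2\}=\{X(j)\in B_j\}$. By the Markov property, $F_j$ minimizes $\Pp(F\triangle F_n)$ over all events $F$ determined by $X(0),\dots,X(j)$. So $\Pp(F_i\triangle F_j)\le2\eps w$ for all $0\le i,j\le n$. Put $B=\bigcup_{j\in[n]}B_j$ and $s=\pi(B)$. Then
\[
w/2\le s\le2nw\le8n\alpha(n)\le M/n .
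\]
By stationarity, outside an event of probability at most $2n^2\eps w\le s/2$, the relation $X(0)\in B_i$ for some $i\in[n]$ implies $X(j-i)\in B_j$ for all $j\in[n]$. Hence
\[
\sum_{|j|<n}\Pp\{X(0)\in B,\ X(j)\in B\}\ge ns/2 .
\]
Let $\sigma^2(f)=\sum_{j\in\Z}\cov\{f(X(0)),f(X(j))\}$ for bounded $f$, and let $N=n+\lceil1/s\rceil\le M/s$. Then
\begin{equation}\label{eq:bigvar}
\sigma^2(\one_B-s)\ge ns/2-(2N+1)s^2-2\sum_{j>N}\alpha(j)\ge(n/2-M)s ,
\end{equation}
whereas $\|\one_B-s\|^2\le s$.

Suppose that (iii) holds. The sets
\[
\{f\in L^2_0(\pi):\ \Pp(|S_T(f)|>K\sqrt T)\le1/8\text{ for all }T\},\qquad K=1,2,\dots,
\]
are closed and cover $L^2_0(\pi)$. By Baire's theorem one of them contains a ball. Taking differences and rescaling, we find $K'$ such that $\Pp(|S_T(f)|>K'\|f\|\sqrt T)\le1/4$ for all $f$ and $T$. For bounded centered $f$ and summable $\alpha(n)$, $S_T(f)/\sqrt T$ converges in law to $N(0,\sigma^2(f))$ \citep{Ibr}. A standard normal variable exceeds one in absolute value with probability greater than $1/4$, so $\sigma(f)\le K'\|f\|$. This contradicts \eqref{eq:bigvar} for large $n$.
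\end{proof}

\begin{remark}
The theorem applies to every geometrically ergodic chain. This includes the VAR(1) models of Corollary \ref{cor:var} and Theorem \ref{thm:t}, and the chain $(X(t),X(t-1))$ of \eqref{eq:example}. Indeed, in each case some $q_n$ is bounded away from zero on bounded sets, and a small power of a norm in which the transition matrix is a strict contraction is a drift function \citep[Chapters 15 and 16]{MT}. In particular, a growing panel of independent copies of \eqref{eq:example} violates every dimension-free $\alpha$-mixing assumption, such as the one in \citet{CCW}.
\end{remark}

\appendix
\section{Auxiliary lemmas}

\begin{proposition}\label{prop:facts}
\citep[Chapters 6 and 7]{Bradley07}.
\begin{itemize}
\item[(a)] For a stationary Markov chain with transition operator $P$ and marginal law $\pi$, $\rho(n)$ is the norm of $P^n$ on $L^2_0(\pi)$. Hence either $\rho(n)=1$ for all $n$, or $\rho(n)\to0$ geometrically.
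\item[(b)] If the pairs $(Y_i,Y_i')$ are independent of one another, then the maximal correlation between $(Y_i)_i$ and $(Y_i')_i$ is the supremum of the maximal correlations of the pairs.
\end{itemize}
\end{proposition}

\begin{lemma}\label{lem:weights}
Let $\{\zeta_a\}$ be a countable family of real variables with finitely many distinct laws. Suppose that all have a finite moment of order $\gamma\in(0,1]$ and that at least one is not sub-Weibull. For every $\theta\in(0,1/2]$ there are increasing functions $G_k:[0,\infty)\to[1,\infty)$ with $G_k(0)=1$ and the following properties.
\begin{itemize}
\item[(a)] $G_k\to1$ uniformly on bounded sets, and $\max_a\E G_k(|\zeta_a|)=2$.
\item[(b)] $G_k(x+y)\le G_k(x)G_k(y)$. If $y\le x$, then also $G_k(x+y)\le e\,G_k(x)G_k(y)^{1/2}$.
\item[(c)] Let $Y=\sum_av_a\zeta_a$ with vectors $v_a$, and let $K=\sum_a|v_a|^\gamma$. If $K\le1$, then $\E G_k(|Y|)\le1+K$. If $K^\theta\le4/3$, then $\sup_k\E G_k(|Y|)^{3/4}<\infty$.
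\end{itemize}
\end{lemma}

\begin{proof}
Let $c=\theta^{-1/\theta}$, so that $\theta c^\theta=1$. For $\lambda>0$ and $L\ge0$, define
\[
g(x)=\exp\{(c+\lambda x)^\theta-c^\theta\}\qquad(0\le x\le L),
\]
and continue $g$ beyond $L$ along the tangent line of this expression. The expression is convex on $[0,\infty)$, because $\theta(c+\lambda x)^\theta\ge1$. So $g$ is convex, $g(0)=1$, $g$ increases with $L$, and $g(x)\le\exp\{(\lambda x)^\theta\}$.

The function $\ell=\log g$ has a continuous decreasing derivative, so it is concave. Moreover,
\begin{equation}\label{eq:ell}
x\ell'(x)\le\theta\ell(x)+1 .
\end{equation}
For $x\le L$ this holds because $x\ell'(x)\le\theta(c+\lambda x)^\theta=\theta\ell(x)+1$. For $x\ge L$ write $g(x)=a_0+a_1x$. Then $x\ell'(x)=a_1x/(a_0+a_1x)$ is at most one if $a_0\ge0$, and is decreasing if $a_0<0$, while $\ell$ is increasing.

Take $\lambda=\lambda_k\downarrow0$, with $\lambda_1$ small. The quantity $\max_a\E g(|\zeta_a|^\gamma)$ is finite and continuous in $L$, and it is less than $2$ at $L=0$. It tends to infinity with $L$, by monotone convergence and because some $\zeta_a$ is not sub-Weibull. Choose $L$ so that it equals $2$, call the resulting function $g_k$, and set $G_k(x)=g_k(x^\gamma)$. This proves (a).

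By concavity, $\ell(x+y)\le\ell(x)+\ell(y)$. If $y\le x$, concavity and \eqref{eq:ell} also give
\[
\ell(x+y)-\ell(x)\le y\ell'(x)\le y\ell'(y)\le\ell(y)/2+1 .
\]
Together with $(x+y)^\gamma\le x^\gamma+y^\gamma$, this proves (b).

For (c), note that $|Y|^\gamma\le\sum_a|v_a|^\gamma|\zeta_a|^\gamma$, and that $g_k-1$ is convex and vanishes at zero. If $K\le1$, Jensen's inequality gives
\[
\E G_k(|Y|)-1\le\sum_a|v_a|^\gamma\{\E G_k(|\zeta_a|)-1\}\le K .
\]
If $K>1$, the same argument gives $\E g_k(|Y|^\gamma/K)\le2$. Integrating \eqref{eq:ell} yields $\theta\ell(Kx)+1\le K^\theta\{\theta\ell(x)+1\}$. So $g_k(Kx)\le Mg_k(x)^{K^\theta}$, with $M$ depending only on $K$ and $\theta$. For $K^\theta\le4/3$ we conclude that $\E G_k(|Y|)^{3/4}\le2M^{3/4}$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $Y=\sum_jY_j$ be a finite or almost surely convergent sum of independent random vectors with densities $f_j$. Let $w_j>0$ satisfy $\sum_jw_j\le1$. Then the density of $Y$ at $y$ is at most
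\[
\sum_j\ \sup_{|z|\ge w_j|y|}f_j(z).
\]
\end{lemma}

\begin{proof}
By the triangle inequality, $|Y_j|\ge w_j|Y|$ for some $j$. Put $Y'=Y-Y_j$, which is independent of $Y_j$. For a Borel set $S$,
\[
\Pp(Y\in S,\ |Y_j|\ge w_j|Y|)=\E\int_Sf_j(y-Y')\one\{|y-Y'|\ge w_j|y|\}\,dy\le\int_S\ \sup_{|z|\ge w_j|y|}f_j(z)\,dy .
\]
Sum over $j$.
\end{proof}

\end{document}
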